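# Offline Actor-Critic with Static Spectral Risk Measures Can Unlearn Its Policy: Tight Bounds for the Exact Iteration with CVaR Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Static Spectral Risk Measures (SRM) can be optimized by alternating between a policy update and a closed-form update of a risk function. Moghimi and Ku prove that this alternation improves monotonically in the online setting, and they propose an advantage-weighted offline version, OAC-SRM. We determine how much of the online guarantee this version retains. We study its exact tabular form, with unlimited data, exact return distributions and returns in $[0,1]$, for mixtures of the mean and $d$ CVaRs. Assume that the behavior policy gives every action sequence probability at least $1/C$, for a sufficiently large fixed $C$. As the temperature $\lambda$ tends to zero, the worst-case decrease of the objective during training is $\Theta(\sqrt\lambda)$ for $d=1$, $\Theta(1/\log^2(1/\lambda))$ for $d=2$, and $\Theta(1)$ for $d\ge3$. The lower bounds use two-step MDPs that depend on $\lambda$, and they hold for both convergent and periodic runs. For $d\ge3$, a run started at the behavior policy can end a constant below it. If $C$ may be of order $1/\lambda$, a run for CVaR can lose almost the entire return range.

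## 1 Introduction

Risk-sensitive policies are most useful where mistakes are expensive, and in such domains they often have to be learned from logged data. The user of an offline algorithm cannot test each iterate in the environment. It therefore matters whether further training can make the policy worse.

Moghimi and Ku (2025b) optimize a static SRM by a bi-level scheme. The inner step improves the policy for a fixed concave risk function. The outer step rebuilds that function from the quantiles of the current return. Their Theorem 4.3 shows that the objective increases and converges when the inner step is an exact maximization. Their offline algorithm, OAC-SRM, replaces the maximization by an advantage-weighted update with temperature $\lambda$. They support it with experiments and do not claim a convergence theorem for it.

One might expect such a theorem to hold approximately. With good data coverage, the offline inner step is within $O(\lambda)$ of optimal, so one iteration loses at most $O(\lambda)$. For the risk-neutral objective, the exact update is also never worse than the behavior policy.

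We show that the small losses can accumulate, to an extent governed by the number $d$ of CVaR levels in the risk measure. All results concern the exact iteration of Section 3.2, so sampling error and function approximation play no role. Our contributions are the following:

- We give a two-step example in which OAC-SRM for CVaR starts at a behavior policy of value at least $1-\epsilon$ and stops at a policy of value at most $\epsilon$. Its coverage constant is $O_\epsilon(1/\lambda)$, which is optimal up to a logarithmic factor.
- For fixed coverage, we prove that the total loss is $O(\sqrt\lambda)$ when $d=1$ and $O(1/\log^2(1/\lambda))$ when $d=2$.
- For sufficiently large fixed coverage, we construct two-step MDPs that attain both rates. For $d\ge3$ their loss does not vanish with $\lambda$. The objective can also oscillate forever at these scales.

## 2 Related Work

### 2.1 Static Risk Measures in RL

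The bi-level formulation rests on the variational form of CVaR (Rockafellar and Uryasev, 2000) and was developed for SRMs by Bäuerle and Glauner (2021). Kim et al. (2024) use it for risk constraints. Moghimi and Ku (2025a, 2025b) introduce the closed-form outer update and prove monotonicity with exact inner maximization. Recent offline theory gives statistical guarantees for pessimistic methods (Wan et al., 2026; Wang et al., 2026). We know of no earlier convergence result or counterexample for the OAC-SRM iteration.

### 2.2 Advantage-weighted Policies

The offline update comes from Peng et al. (2019) and Nair et al. (2020). Its fixed point is a Boltzmann policy for its own action values. Such backups can have several fixed points (Asadi and Littman, 2017), and approximate policy iteration can oscillate (Bertsekas and Tsitsiklis, 1996). In our setting evaluation is exact and the inner fixed point is unique. The instability comes from the coupling with the outer step.

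### 2.3 Inexact Ascent and Critical Values

The drift of biased gradient methods is known to be tied to the size of the set of near-critical values (Hurley, 1995; Tadić and Doucet, 2017; Bolte et al., 2024). For functions with Lipschitz gradient, the critical values are null in dimension at most two (Bates, 1993). Examples in the style of Whitney (1935) show that this fails in dimension three, and Yomdin (1983) gives quantitative Sard theorems.

Our threshold at $d=3$ comes from this classical phenomenon. We use Whitney's idea, with the ordering of Peano's curve (1890), and a planar Sard-type estimate that we prove as a tool. Our main task is to produce the drift when there are no errors for an adversary to choose. The MDP itself must steer the exact algorithm, using two decisions per episode and bounded coverage.

## 3 Preliminary Studies

An *instance* consists of a finite MDP and a behavior policy $\beta$. The MDP has a possibly random initial state, a discount factor $\gamma\in(0,1)$, finitely supported nonnegative rewards, and episodes of bounded length. Every discounted return lies in $[0,1]$. The instance is *two-step* if each episode has at most two decisions.

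Policies act on the extended state $\bar x=(x,s,c)$, where $s$ is the discounted reward collected so far and $c=\gamma^t$. We write $G^\pi$ for the return of $\pi$, including the randomness of the initial state.

For $C\ge2$, the instance is *$C$-covered* if $\prod_t\beta(a_t\mid\bar x_t)\ge1/C$ on every trajectory that some policy can produce. Then, for every policy $\pi$ and set $E$,

$$\mathbb P(G^\pi\in E)\le C\,\mathbb P(G^\beta\in E).\tag{1}$$

### 3.1 Spectral Risk Measure

A spectrum $\phi$ has *$d$ levels* if its objective is

$$J(\pi)=w_0\,\mathbb E[G^\pi]+\sum_{i=1}^d w_i\operatorname{CVaR}_{\alpha_i}(G^\pi).$$

Here $0<\alpha_1<\dots<\alpha_d<1$, the weights sum to one, $w_0\ge0$, and $w_i>0$ for $i\ge1$. We have $\phi(0)=w_0+\sum_iw_i/\alpha_i$.

The algorithms of Moghimi and Ku (2025b, Proposition 4.1) discretize the spectrum into a mixture of this kind, up to a normalization that only rescales $\lambda$. CVaR and Mean-CVaR have $d=1$. With their 50 quantiles, the Exponential and Dual Power spectra have $d=50$.

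For $q\in[0,1]^d$, define

$$h_q(z)=w_0z+\sum_{i=1}^dw_i\Big(q_i-\frac{(q_i-z)_+}{\alpha_i}\Big),\qquad J(\pi,q)=\mathbb E[h_q(G^\pi)].$$

The function $J(\pi,\cdot)$ is a sum of concave functions of single coordinates. Its maximum is $J(\pi)$, attained at the vector of lower quantiles $q(\pi)=(F^{-1}_{G^\pi}(\alpha_i))_{i\le d}$.

### 3.2 The Exact OAC-SRM Iteration

Let $Q_q^\pi(\bar x,a)=\mathbb E[h_q(s+cG^\pi(\bar x,a))]/c$, and let $A_q^\pi$ be the corresponding advantage. The actor of OAC-SRM follows the direction

$$\mathbb E_{(\bar x,a)\sim\mathcal D}\big[\nabla_\theta\log\pi_\theta(a\mid\bar x)\exp(A_q^{\pi_\theta}(\bar x,a)/\lambda)\big].$$

With a tabular softmax actor and unlimited data $\mathcal D$ from $\beta$, this direction vanishes exactly when, at all reachable states,

$$\pi(a\mid\bar x)\propto\beta(a\mid\bar x)\exp\big(Q_q^\pi(\bar x,a)/\lambda\big).\tag{2}$$

By backward induction, (2) has a unique solution $\pi_q$. A *run* of exact OAC-SRM is a sequence

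$$\pi_{k+1}=\pi_{q(\pi_k)},\qquad k=0,1,\dots$$

Its *drawdown* is $\sup_{l\le k}\,(J(\pi_l)-J(\pi_k))$. Monotonic improvement means zero drawdown. Unless stated otherwise, constants may depend on $\phi$ and $\gamma$.

## 4 Main Results

We first record what a single update guarantees. We then show how the losses accumulate and find their worst-case order. The following lemma is proved in Appendix A.

**Lemma 4.1.** *In a $C$-covered instance, for every $q$ and $\pi$,*

$$J(\pi_q,q)\ge J(\pi,q)-\lambda\log C,\qquad J(\pi_q,q)\ge J(\beta,q).$$

Hence $J(\pi_{k+1})\ge J(\pi_k)-\lambda\log C$. For the risk-neutral objective ($d=0$), the run is constant from $\pi_1$ on, and $J(\pi_1)\ge J(\beta)$.

### 4.1 Losing the Whole Return Range

Equation (2) can select a slightly inferior action when that action is frequent in the data. An earlier decision sees the resulting loss and avoids the branch. Which branches are affected depends on $q$. In our first example, the best unaffected branch always has a quantile slightly below the current one. The proof is in Appendix B.

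**Theorem 4.2.** *Let $d\ge1$ and $w_0=0$, as for CVaR. For every $\epsilon>0$ there is a constant $B$ such that, for all sufficiently small $\lambda$, some $(B/\lambda)$-covered two-step instance has the following property. The behavior policy satisfies $J(\beta)\ge1-\epsilon$, and the run from $\pi_0=\beta$ reaches a fixed policy $\pi_\infty$ with $J(\pi_\infty)\le\epsilon$.*

### 4.2 Tight Rates under Fixed Coverage

The data in that example become thinner as $\lambda$ decreases. With fixed coverage, one or two levels admit an approximate form of monotonic improvement, proved in Appendix C.

**Theorem 4.3.** *Put $\delta=\lambda\log C$ and $K=C\phi(0)/2$. In every $C$-covered instance and from every $\pi_0$, the drawdown is at most*

- *$2\delta+4\sqrt{K\delta}$, if $d=1$;*
- *$O\big(K/\log^2(K/\delta)\big)$, with an absolute constant, if $d=2$ and $K\ge2\delta$.*

For CVaR, the drawdown therefore vanishes whenever $C=o(1/(\lambda\log(1/\lambda)))$. So the coverage in Theorem 4.2 is optimal up to a logarithmic factor.

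Our main theorem shows that both rates in $\lambda$ are attained, and that no vanishing bound exists from three levels on. Define

$$r_1(\lambda)=\sqrt\lambda,\qquad r_2(\lambda)=\frac1{\log^2(1/\lambda)},\qquad r_d(\lambda)=1\quad(d\ge3).$$

**Theorem 4.4.** *There is a constant $C_0$, depending only on $\gamma$, such that every spectrum with $d\ge1$ levels has a constant $c_0>0$ with the following property. For all sufficiently small $\lambda$ there are two $C_0$-covered two-step instances, each with $O(\lambda^{-1/2})$ states and $O(1)$ actions per state. In both, the run from $\pi_0=\beta$ has $J(\pi_1)\ge\max_\pi J(\pi)-O(\lambda)$. Moreover:*

1. *The first run reaches a fixed policy $\pi_\infty$ with $J(\pi_\infty)\le J(\pi_1)-c_0r_d(\lambda)$. If $d\ge3$, then also $J(\pi_\infty)\le J(\beta)-c_0$.*
2. *The second run is periodic from $\pi_1$ on, and $\limsup_kJ(\pi_k)-\liminf_kJ(\pi_k)\ge c_0r_d(\lambda)$.*

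The proof is in Appendix D. Since drawdown never exceeds one, the worst-case drawdown is $\Theta(r_d(\lambda))$ as $\lambda\to0$, for every fixed $C\ge C_0$ and every spectrum with $d\ge1$ levels.

### 4.3 Restoring Monotonic Improvement

In (2), each decision pays for its own deviation from $\beta$ but ignores later deviations. The standard regularized backup (Geist et al., 2019), called the value penalty by Wu et al. (2019), accounts for both. Define

$$D(\pi)=\mathbb E_\pi\sum_t\gamma^t\log\frac{\pi(a_t\mid\bar x_t)}{\beta(a_t\mid\bar x_t)}.$$

Let $D^\pi(\bar x,a)$ be the same expectation started from $(\bar x,a)$, without the term $t=0$. It is an ordinary scalar critic.

**Proposition 4.5.** *Replace $Q_q^\pi$ in (2) by $Q_q^\pi-\lambda D^\pi$. In every $C$-covered instance and for every $d$, the sequence $J(\pi_k)-\lambda D(\pi_k)$ is nondecreasing and the drawdown is at most $\lambda\log C$. If $\pi_0=\beta$, then $J(\pi_k)\ge J(\beta)$ for all $k$.*

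The short proof is in Appendix E. With one decision per episode the two updates coincide, so the two decisions in Theorems 4.2 and 4.4 are necessary.

### 4.4 Discussion

These are worst-case statements, and the hard instances depend on $\lambda$. In Theorem 4.4, $C_0$ is very large and $c_0$ is very small. We make no claim about the size of the effect on standard benchmarks. We also do not treat quantile-projected critics, undiscretized continuous spectra, or the deterministic variant TD3BC-SRM.

## 5 Conclusion

The monotonicity and convergence of the online SRM iteration do not carry over to exact OAC-SRM, for any finite CVaR mixture other than the mean. Under sufficiently large fixed coverage, lowering the temperature removes the worst-case loss exactly when the mixture has at most two levels. Including the future divergence from the behavior policy in the actor's weights limits the loss to $\lambda\log C$ for any number of levels.

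## Appendix A: Proof of Lemma 4.1

Taking logarithms in (2) and subtracting the mean under $\pi_q$ gives

$$A_q^{\pi_q}(\bar x,a)=\lambda\Big(\log\frac{\pi_q(a\mid\bar x)}{\beta(a\mid\bar x)}-\mathrm{KL}\big(\pi_q(\cdot\mid\bar x)\,\|\,\beta(\cdot\mid\bar x)\big)\Big)\le\lambda\log\frac1{\beta(a\mid\bar x)}.\tag{3}$$

The quantity $cQ_q^{\pi_q}$ is the conditional expectation of $h_q$ of the return under $\pi_q$. Telescoping along a trajectory of $\pi$ gives the performance difference identity (Kakade and Langford, 2002; Kim et al., 2024):

$$J(\pi,q)-J(\pi_q,q)=\mathbb E_\pi\sum_t\gamma^tA_q^{\pi_q}(\bar x_t,a_t).$$

By (3) and coverage, this is at most $\lambda\log C$. For $\pi=\beta$, the mean advantage at each state is $-\lambda(\mathrm{KL}(\beta\|\pi_q)+\mathrm{KL}(\pi_q\|\beta))\le0$. ∎

## Appendix B: Proof of Theorem 4.2

**The instance.** Assume $\epsilon<\alpha_1/4$. Put $p=(1+\alpha_d)/2$, $\sigma=\epsilon^2/2$ and $b=p-\epsilon-\sigma\in(0,1)$. Let $\Delta=(1-\epsilon)/n$ and $z_j=\epsilon+j\Delta$ for $0\le j\le n$.

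Choose $n$ so that $T:=\phi(0)\Delta/\lambda$ lies in $[T_0,2T_0]$, where $T_0$ is a large constant. Then $n=\Theta(1/\lambda)$, and $\Delta\le\sigma$ for small $\lambda$.

For $0\le v\le\epsilon^2$, let $\Lambda_v=(v/\epsilon)\delta_0+(\epsilon-v/\epsilon)\delta_\epsilon$, where $\delta_z$ is a point mass. Define the laws

$$\begin{aligned}
P_j&=\Lambda_{\sigma j\Delta}+(p-\epsilon)\delta_{z_j}+(1-p)\delta_1,\\
P_j'&=\Lambda_{\sigma j\Delta+\Delta}+(1-\epsilon)\delta_{z_j},\\
P_*&=\Lambda_{\epsilon^2}+(1-\epsilon)\delta_1.
\end{aligned}$$

At the initial state, action $*$ has behavior probability $1-\epsilon$ and ends the episode with return law $P_*$. Each action $j\in\{0,\dots,n\}$ has behavior probability $\epsilon/(n+1)$ and leads to state $j$ with no reward.

State $0$ offers only $P_0$. State $j\ge1$ offers $P_j$ and $P_j'$, with behavior odds $\exp(T(3-p)/(2\gamma))$ in favor of $P'_j$. Second-step rewards are divided by $\gamma$, so these are the laws of the return. The coverage constant is $O(n)$.

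**One iteration.** Suppose that all coordinates of $q$ equal $z_i$. Then $h_q(z)=z_i-\phi(0)(z_i-z)_+$. Define the *cost* of a law as its expected shortfall $\mathbb E(z_i-Z)_+$, minus $\epsilon(z_i-\epsilon)+\sigma i\Delta$, all divided by $\Delta$. Direct calculation gives

$$\begin{aligned}
\operatorname{cost}(P_j)&=\sigma(j-i)+(p-\epsilon)(i-j)_+,\\
\operatorname{cost}(P'_j)&=\operatorname{cost}(P_j)+1+(1-p)(i-j)_+,\\
\operatorname{cost}(P_*)&\ge\sigma n.
\end{aligned}$$

Equation (2) multiplies behavior probabilities by $e^{-T\cdot\text{cost}}$ at the first step and by $e^{-T\cdot\text{cost}/\gamma}$ at the second. The log-odds of $P_j'$ at state $j$ are therefore

$$\frac T\gamma(1-p)\Big(\frac12-(i-j)_+\Big).$$

Let $\zeta=e^{-T(1-p)/2}$ and $i\ge1$. The expected cost of the initial action $j$ is

- at most $b+2\zeta$, if $j=i-1$;
- at least $b(i-j)$, if $j\le i-2$;
- at least $1-\zeta+\sigma(j-i)$, if $j\ge i$.

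Relative to action $i-1$, the total weight of the other numbered actions is bounded by two geometric series. Both tend to zero as $T_0\to\infty$, uniformly in $i$ and $n$. The relative weight of $*$ is at most $(n+1)\epsilon^{-1}e^{-T(\sigma n-1)}$, which tends to zero with $\lambda$.

Thus $\pi_q$ selects $P_{i-1}$ with probability as close to one as we wish. For $i=0$, action $0$ has cost zero, and the same estimates show that $\pi_q$ selects $P_0$ with such a probability.

**The run.** The law $P_j$ has mass at most $\epsilon<\alpha_1$ below $z_j$, and mass at least $p>\alpha_d$ up to $z_j$. Hence all coordinates of $q(\pi_q)$ equal $z_{\max(i-1,0)}$.

Under $\beta$, the return equals $1$ with probability at least $1-2\epsilon$. Its quantiles are all $z_n=1$, and $J(\beta)\ge1-2\phi(0)\epsilon$. The run descends through $z_n,\dots,z_0$ and stays at $z_0=\epsilon$. Since CVaR is at most the corresponding quantile, $J(\pi_\infty)\le\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

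## Appendix C: Proof of Theorem 4.3

Call a sequence $p_1,\dots,p_n\in\mathbb R^d$ *spread* if $\|p_l-p_m\|^2\ge|l-m|$ for all $l,m$. We will extract a long spread sequence from any run with large drawdown.

**Lemma C.1.** *A spread sequence in $[0,R]^d$ has $n\le R+1$ if $d=1$. It has $n=O(R^2/\log^2R)$ if $d=2$ and $R\ge2$.*

*Proof.* The points are at distance at least one from each other, which settles $d=1$.

For $d=2$, let $\rho(x)$ be the distance from $x$ to the sequence, and let $U(w)$ be the area of $\{\rho<w\}$. Let $A_j$ be the infimum of $U(2^j)/n$ over all planar spread sequences with $n\ge4^j$. Then $A_j$ is finite and nondecreasing, and $A_0\ge\pi/4$.

Fix $w=2^j$ and a spread sequence with $n\ge4^{j+1}$. Define

$$I(x)=\min_m\big(m+2\|x-p_m\|^2\big).$$

Suppose $m$ attains the minimum, and let $r=\|x-p_m\|$. Comparison with a nearest point gives $2(r^2-\rho^2)\le(r+\rho)^2$. Hence $r\le3\rho$, and $\|\nabla I\|\le12\rho$ almost everywhere.

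If $\|x-p_l\|\le w$, then $|I(x)-l|\le2w^2$. The upper bound is immediate. The lower bound follows from $m+2r^2\ge l-(r+w)^2+2r^2\ge l-2w^2$.

For $t\in[0,n]$, set

$$f_t=\min\{1,(2-\rho/w)_+\}\cdot\min\{1,(4-|I-t|/w^2)_+\}.$$

The points with $|l-t|\le w^2$ form a spread sequence of length at least $w^2$, and $f_t=1$ on its $w$-neighborhood. The planar Sobolev inequality $\|f\|_2\le\|\nabla f\|_1$, valid for compactly supported Lipschitz $f$, gives $w\sqrt{A_j}\le\|\nabla f_t\|_1$.

As a function of $t\in\mathbb R$, the second factor of $f_t$ has integral $7w^2$ and total variation $2$. Integrating over $t$ yields

$$nw\sqrt{A_j}\le\int_{w\le\rho<2w}7w\,dx+\int_{\rho<2w}24\rho\,dx\le31\int_{\rho<2w}\rho\,dx.$$

The last integral satisfies

$$\int_{\rho<2w}\rho\,dx=\int_0^{2w}(U(2w)-U(v))\,dv\le U(2w)+\sum_{i=0}^j2^i\big(U(2w)-nA_i\big).$$

Divide by $n$ and take the infimum over sequences. With $A_{-1}=0$, this gives

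$$\sqrt{A_j}\le31\sum_{m=0}^{j+1}2^{m-j}(A_m-A_{m-1}).$$

Summing over $j<k$ gives $\sum_{j<k}\sqrt{A_j}\le124A_k$. By induction, $\sqrt{A_k}\ge(k+1)/500$.

For a spread sequence in $[0,R]^2$, take $k=\lfloor\log_4n\rfloor$. Then $(R+2^{k+1})^2\ge U(2^k)\ge4^kA_k$. Thus $R=\Omega(\sqrt n\log n)$ for large $n$, as required. ∎

*Proof of Theorem 4.3.* Write $v_k=J(\pi_k)$ and $q^k=q(\pi_k)$. Define $\vartheta:[0,1]\to[0,2]$ by

$$\vartheta(z)=z+\tfrac12\big(\mathbb P(G^\beta<z)+\mathbb P(G^\beta\le z)\big),$$

and put $y^k=(\vartheta(q_i^k))_{i\le d}$. For $E=[z,z']$ with $z<z'$,

$$\vartheta(z')-\vartheta(z)\ge|E|+\tfrac12\mathbb P(G^\beta\in E)\ge\sqrt{2|E|\,\mathbb P(G^\beta\in E)}.$$

The derivative of $J(\pi_l,\cdot)$ in coordinate $i$ at $z$ is $(w_i/\alpha_i)(\alpha_i-F_{G^{\pi_l}}(z))$, almost everywhere. Let $E$ be the closed interval between $q_i^l$ and $q_i^k$. Since $q_i^l$ is an $\alpha_i$-quantile, (1) gives $|\alpha_i-F_{G^{\pi_l}}(z)|\le C\,\mathbb P(G^\beta\in E)$ on $E$.

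It follows that $J(\pi_l,q^k)\ge v_l-K\|y^k-y^l\|^2$. By Lemma 4.1,

$$v_l-v_{k+1}\le\delta+K\|y^k-y^l\|^2\qquad\text{for all }k,l.\tag{4}$$

Suppose that $v_{l_0}-v_{k_0}>2n\delta$ for some $l_0\le k_0$. For $0\le m\le n$, let $t_m$ be the last time in $[l_0,k_0]$ with $v_{t_m}\ge v_{l_0}-2m\delta$. Then $t_m<k_0$ and $v_{t_m+1}<v_{l_0}-2m\delta$.

For $m<m'$, apply (4) with $l=t_m$ and $k=t_{m'}$:

$$K\|y^{t_m}-y^{t_{m'}}\|^2\ge(2(m'-m)-1)\delta\ge(m'-m)\delta.$$

The $n+1$ points $\sqrt{K/\delta}\,y^{t_m}$ are therefore spread in $[0,R]^d$, where $R=2\sqrt{K/\delta}$. So the drawdown is at most $2\delta$ times the largest length of a spread sequence in that cube. Lemma C.1 gives both bounds. ∎

## Appendix D: Proof of Theorem 4.4

We first turn functions on a grid into reward distributions. Next we construct a walk that can be followed with a bounded amount of local information, and an objective that decreases slowly along it. Finally, we build a two-step decision that makes OAC-SRM follow the walk.

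### D.1 From Scores to Reward Distributions

A *score* on the grid $\{0,\dots,L\}^d$ is a function given in the form $f(y)=\sum_if_i(y_i)$. Its *size* is

$$\|f\|=\sum_i\Big(\frac{|f_i(0)|}L+\max_m|f_i(m+1)-f_i(m)|\Big).$$

Write $\Delta^2f_i(m)=f_i(m+1)-2f_i(m)+f_i(m-1)$. Consider finitely many finite families $\mathcal F_u$ of scores, each containing a nonzero score. One family is distinguished by the index $u=*$. We require

$$\sum_u\max_{f\in\mathcal F_u}(\Delta^2f_i(m))_+\le\frac32\quad(i\le d,\ 0<m<L),\qquad\sum_u\max_{f\in\mathcal F_u}\|f\|\le80L.\tag{5}$$

**Lemma D.1 (Realization).** *There is $c_\phi>0$ such that, if (5) holds and $0<\omega\le c_\phi/L^2$, one can choose:*

- *probabilities $\xi_u>0$ with $\sum_u\xi_u=1$ and $\xi_*\ge1/2$;*
- *finitely supported laws $P_{u,f}$ on $[0,1]$, for $f\in\mathcal F_u$;*
- *a map $z(y)=(z_i(y_i))_i$ into $[0,1]^d$, with each $z_i$ affine and increasing.*

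*They have the following properties.*

*(a) $\int h_{z(y)}\,dP_{u,f}-\omega f(y)/\xi_u$ does not depend on $f\in\mathcal F_u$.*

*(b) Draw $u$ from $\xi$, then any random $f\in\mathcal F_u$, with conditional mean $\bar f_u$, and then $G\sim P_{u,f}$. The quantile vector of $G$ is $z(y)$ for some grid point $y$. For a constant $J_0$ independent of these choices, and every grid point $y'$,*

$$\mathbb E[h_{z(y')}(G)]=J_0+\omega W(y'),\qquad W(y')=-\tfrac34\|y'\|_2^2+\sum_u\bar f_u(y').\tag{6}$$

*Proof.* Let $\varrho$ be the smallest gap in $0,\alpha_1,\dots,\alpha_d,1$. Put $\eta=c_1/L$ and $\eta_i=\eta\alpha_i/w_i$, where $c_1$ is chosen so that $L\sum_i\eta_i\le\varrho/5000$. Set

$$c_\phi=\frac{c_1}{4d},\qquad g=\frac\omega\eta,\qquad z_i(m)=\frac{i-2/3}d+gm.$$

Since $gL\le1/(4d)$, the windows $z_i([-L,2L])$ are disjoint, ordered, and contained in $(0,1)$. We use the *inner nodes* $1,\dots,L-1$ and the *outer nodes* $-L,0,L,2L$.

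Extend each $f_i$ to $\mathbb R$ so that it is affine between consecutive nodes and zero outside $(-L,2L)$. Let $\kappa_{f,i}(m)$ be the jump of its slope at node $m$. This jump equals $\Delta^2f_i(m)$ at inner nodes. At outer nodes its absolute value is at most $2\|f\|$. Define

$$\nu_f=-\sum_i\eta_i\sum_m\kappa_{f,i}(m)\,\delta_{z_i(m)}.$$

We have $f_i(t)=\sum_m\kappa_{f,i}(m)(t-m)_+$, and this vanishes for large $t$. So the part of $\nu_f$ in each window has zero mass and zero first moment. The function $h_{z(y)}$ has only its $i$-th kink in window $i$. Consequently,

$$\int h_{z(y)}\,d\nu_f=\sum_i\frac{w_i}{\alpha_i}\eta_i\,g\,f_i(y_i)=\omega f(y).\tag{7}$$

Next define a probability measure $P$ on the images of the nodes. Its distribution function satisfies

$$F_P(z_i(m))=\alpha_i+\tfrac32\eta_i\big(m+\tfrac12\big),\qquad0\le m<L.$$

Each inner node of window $i$ thus has mass $\frac32\eta_i$. The remaining mass of each group of consecutive outer nodes is shared equally. A group has at most four nodes, so each receives at least $\varrho/8$.

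Raising $y_i$ from $m$ to $m+1$ changes $\int h_{z(y)}\,dP$ by $gw_i(1-F_P(z_i(m))/\alpha_i)=-\frac32\omega(m+\frac12)$. Hence

$$\int h_{z(y)}\,dP=J_0-\tfrac34\omega\|y\|_2^2.\tag{8}$$

Let $\mu_u^-$ be the pointwise maximum of the negative parts of $\nu_f$ over $f\in\mathcal F_u$. By (5), $\sum_u\mu_u^-$ is at most $\frac32\eta_i$ at inner nodes and at most $160L\eta_i$ at outer nodes. It is therefore dominated by $P$, and its total mass is below $1/2$.

Put $\mu_u=\mu_u^-$ for $u\ne*$, and $\mu_*=P-\sum_{u\ne*}\mu_u$. Let $\xi_u$ be the mass of $\mu_u$. Then $P_{u,f}=(\mu_u+\nu_f)/\xi_u$ is a probability measure. Equations (7) and (8) give (a) and (6).

Finally, the law of $G$ is $P+\sum_u\nu_{\bar f_u}$, so

$$\mathbb P(G<z_i(0))\le\alpha_i+\tfrac34\eta_i-\tfrac\varrho8+160L\eta_i<\alpha_i,\qquad\mathbb P(G\le z_i(L))\ge\alpha_i+\tfrac\varrho8-160L\eta_i>\alpha_i.$$

The $\alpha_i$-quantile is therefore one of $z_i(0),\dots,z_i(L)$. ∎

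The function $W$ in (6) is separable and concave, and the quantile vector maximizes it. We will use this consequence: *a grid point at which $W$ is strictly larger than at all its grid neighbors corresponds to the quantile vector.*

If $d>3$, our scores will involve only the first three coordinates. By (6), the other coordinates of the quantile vector then stay at grid position $0$. We may therefore assume $d\le3$ from now on.

### D.2 A Walk with Local Instructions

Put $N=9^d$. A *block of level $0$* is an interval of length one. A *block of level $\ell+1$* consists, from left to right, of a unit interval, nine blocks of level $\ell$, and another unit interval. Consecutive blocks among the nine are separated by a *bridge of level $\ell$*, an open interval of length $N^{\ell/2}=3^{d\ell}$.

The block lengths satisfy $M_0=1$ and $M_{\ell+1}=9M_\ell+8\cdot3^{d\ell}+2$. Thus $M_{\ell+1}\le38M_\ell$, and

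$$M_n=\Theta(9^n)\ \ (d=1),\qquad M_n=\Theta(n9^n)\ \ (d=2),\qquad M_n\le27^n\ \ (d=3).\tag{9}$$

Fix $n\ge1$ and the top block $[0,M_n]$. Number the blocks of each level from left to right, starting at zero.

A *cell* is a product of $d$ blocks of the same level, with index vector $b$. Its *orientation* is $o_i(b)=(-1)^{\sum_{j\ne i}b_j}$. Its *entry corner* uses the left endpoint in coordinate $i$ if $o_i(b)=1$, and the right endpoint otherwise. Its *exit corner* is the opposite corner.

There is a Hamiltonian path of $\{0,\dots,8\}^d$ from $0$ to $(8,\dots,8)$ in which each step changes one coordinate $c_i$ by $(-1)^{\sum_{j\ne i}c_j}$. To construct it, traverse the $(d-1)$-dimensional path forward in even layers and backward in odd layers.

A cell $B$ of positive level has $N$ children $b=9B+c$. Replace $c_i$ by $8-c_i$ whenever $o_i(B)=-1$. Let $\operatorname{rank}(b)\in\{0,\dots,N-1\}$ be the position of the resulting vector on the Hamiltonian path. The rank depends only on $b\bmod18$.

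Reflection preserves parity, and $o_i(b)=o_i(B)(-1)^{\sum_{j\ne i}c_j}$. This has two consequences:

- The first and last children have orientation $o(B)$. The step $o(B)$ joins the entry of $B$ to the entry of its first child. It also joins the exit of its last child to the exit of $B$.
- Consecutive children satisfy $b'=b+o_i(b)\mathbf e_i$ for some $i$. Their orientations agree in coordinate $i$ and are opposite elsewhere. So the exit of $b$ and the entry of $b'$ differ only by crossing one bridge in coordinate $i$.

Define the crossing of a cell recursively. At level zero it is the single step $o(b)$. At higher levels, step to the first child, cross the children in rank order, and step to the exit. Bridges are crossed in unit steps. Let $v^0=0,\dots,v^T=(M_n,\dots,M_n)$ be the crossing of the top cell.

Every integer in $[0,M_n]$ lies in a bridge or is an endpoint of exactly one block. Its *type* records which case holds. For an endpoint, the type also records the side, the block index modulo $18$, and whether the block is the top one.

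The types of the coordinates of $v^k$ determine its incoming and outgoing steps, and whether it is $v^0$ or $v^T$. At a corner, they give the orientation and rank of the cell, and they distinguish entry from exit. The two consequences above then give both steps. Inside a bridge in coordinate $i$, both steps equal $o_i\mathbf e_i$, and $o_i$ is determined by the other coordinates.

Now stretch all blocks and bridges by a factor of three. Put $L=3M_n$, and let $\Gamma$ be the polygonal curve through the points $3v^k$. We use two sequences $(y^k)_{k\ge0}$ of grid points on $\Gamma$:

- The *stopping sequence* is $3v^0,\dots,3v^T,3v^T,\dots$
- The *periodic sequence* repeats $3v^0,\dots,3v^T,\ 2v^{T-1}+v^T,\dots,2v^0+v^1$.

Both start at $0$, visit $y^{\rm end}=(L,\dots,L)$, and satisfy $\|y^{k+1}-y^k\|_\infty\le3$.

The *label* of $m\in\{0,\dots,L\}$ consists of $m\bmod9$ and the type of the integer nearest to $m/3$. Labels belong to a finite set $\Sigma$ that does not depend on $n$. Points of the return trip are recognized by having a coordinate not divisible by three, and rounding $(2v^k+v^{k+1})/3$ gives $v^k$. Hence each sequence admits a map $\operatorname{next}:\Sigma^d\to\mathbb Z_9^d$ with

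$$\operatorname{next}(\operatorname{label}(y^k))=y^{k+1}\bmod9\qquad\text{for all }k.\tag{10}$$

### D.3 An Objective That Decreases along the Walk

Fix $0\le\ell<n$. Removing the bridges of level at least $\ell$ from $[0,L]$ leaves closed intervals, each containing exactly one block of level $\ell$. For $t$ in such an interval, let $b_\ell(t)$ be the index of that block.

We extend any function of $b_\ell(t)$ across each removed bridge by interpolating its two end values with the profile $S(t)=3t^2-2t^3$, $t\in[0,1]$. The extension has a Lipschitz derivative, which vanishes outside these bridges. We will use

$$|S'|\le\tfrac32,\qquad|S''|\le6,\qquad(S')^2\le18\min(S,1-S).$$

Put $\varepsilon=1/(100N)$. The *digit family* $\ell$ has one score for each $i\le d$ and $b\in\mathbb Z_{18}^d$:

$$f_{\ell,i,b}(y)=-\varepsilon N^\ell\Big(\operatorname{rank}(b_1,\dots,b_{i-1},b_\ell(y_i),b_{i+1},\dots,b_d)+N\sum_{j\ne i}\mathbf 1\{b_\ell(y_j)\not\equiv b_j\}\Big).$$

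Here $b_\ell(\cdot)$ is the block index just defined, and $b_1,\dots,b_d$ are the entries of $b$. Each term depends on one coordinate and is extended as above. All these scores are nonpositive.

Suppose that no coordinate of $y$ is in a removed bridge. A mismatch costs more than any rank, so the maximum over family $\ell$ is

$$-\varepsilon N^\ell\operatorname{rank}\big(b_\ell(y_1),\dots,b_\ell(y_d)\big).\tag{11}$$

In particular, every maximum is zero at $y=0$. At $y^{\rm end}$ the maxima sum to $-\varepsilon(N^n-1)$.

**Lemma D.2 (Small slopes).**

*(a) In each coordinate, $\sum_\ell\max_f|f_i''|\le N\varepsilon$ almost everywhere, where $f$ ranges over family $\ell$.*

*(b) Let $y\in\Gamma$. From each digit family draw a random score whose mean at $y$ is within $\varepsilon$ of that family's maximum at $y$. Then the sum of the mean scores has all partial derivatives at $y$ bounded by $2N\varepsilon$ in absolute value.*

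*Proof.* A bridge of level $p$ has length $3N^{p/2}$. Only families $\ell\le p$ vary on it, and each of their terms changes by at most $\varepsilon N^{\ell+1}$. The sum in (a) is therefore at most $\frac23\varepsilon\sum_{\ell\le p}N^{\ell+1-p}\le N\varepsilon$.

For (b), all derivatives vanish unless some coordinate $i$ of $y$ lies in a bridge, say of level $p$. Then $y$ lies between the exit $y^-$ of a level-$p$ cell and the entry $y^+$ of its next sibling. Only derivatives in coordinate $i$ can be nonzero.

For $\ell\le p$, let $f_\ell^*$ be a score with index $i$ that matches all other coordinates of $y$. It attains (11) at both $y^-$ and $y^+$.

From $y^-$ to $y^+$, the rank at level $p$ increases by one. At each lower level it drops from $N-1$ to $0$. Indeed, an exit is joined to the exits of its last descendants without crossing a bridge, and an entry is joined in the same way to the entries of its first descendants. So $\sum_{\ell\le p}f_\ell^*$ changes by

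$$-\varepsilon\Big(N^p-(N-1)\sum_{\ell<p}N^\ell\Big)=-\varepsilon.$$

All terms use the same profile $S$, so the derivative of this sum is at most $\varepsilon$ in absolute value.

For any score $f$ of family $\ell$, the gap $E=f_\ell^*-f$ along the segment equals $(1-S)E^-+SE^+$, with $E^\pm\ge0$. Thus $f_\ell^*$ is maximal at $y$, and $E\ge\min(S,1-S)\,|E^+-E^-|$. Since $|E^+-E^-|\le2\varepsilon N^{\ell+1}$,

$$|\partial_iE|^2=\frac{(E^+-E^-)^2(S')^2}{9N^p}\le4\varepsilon N^{\ell+1-p}E.$$

The mean gap is at most $\varepsilon$. By Jensen's inequality, $\mathbb E|\partial_iE|\le2\varepsilon N^{(\ell+1-p)/2}$. These bounds sum to at most $3\varepsilon\sqrt N\le N\varepsilon$, which proves (b). ∎

### D.4 The MDP

There is one initial state $u$ for each family below, drawn with probability $\xi_u$. Choosing a score $f$ ends the episode with return law $P_{u,f}$. When this happens at the second step, the reward is divided by $\gamma$.

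1. **Tracking states.** For each $i\le d$ and $1\le m\le L$, one state offers the scores $0$ and $\frac32(y_i-m+\frac12)$.

2. **Digit states.** For each $\ell<n$, one state offers digit family $\ell$.

3. **Start state.** One state offers $0$ and $-22L(1+\sum_iy_i)$.

4. **Steering state $*$.** The first action is some $r\in\mathbb Z_9^d$. It gives no reward and leads to a state of its own. Let $e$ be the $9$-periodic function with $e(j)=j(j-9)/2$ for $0\le j\le8$. State $r$ offers the *plain score*
$$e_r(y)=\sum_ie(y_i-r_i)\in[-30,0].$$
For every $\sigma\in\Sigma^d$ with $\operatorname{next}(\sigma)\ne r$, it also offers the *decoy*
$$e_r(y)-31-\tfrac1{10}\big(H_\sigma(y)-\tfrac12\big),\qquad H_\sigma(y)=\sum_i\mathbf 1\{\operatorname{label}(y_i)\ne\sigma_i\}.$$
The family $\mathcal F_*$ consists of all plain scores and decoys. Their values lie in $[-62,0]$.

**Condition (5).** Tracking and start scores are affine. By Lemma D.2(a), the digit families contribute at most $0.01$ to the sum of second differences. The steering family contributes at most $1+0.2$. This proves the first inequality.

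The maximal sizes sum to at most $9L$ over tracking states, and to at most $\sum_{\ell<n}N^{\ell/2}\le L$ over digit states. The steering state contributes at most $L$, since $L\ge57$. The start state contributes at most $67L$. This proves the second inequality.

**Temperatures.** Apply Lemma D.1 with $\omega=\lambda/\tau$, where $\tau$ is a small absolute constant chosen below. Take the largest $n$ with $\omega L^2\le c_\phi$. Then

$$L=\Theta(\lambda^{-1/2}),\qquad\omega=\Theta(L^{-2}),\qquad n=\Theta(\log(1/\lambda)).$$

Consider (2) at $q=z(y)$. By Lemma D.1(a), at an initial state $u$ it multiplies the behavior probability of an action by $\exp(v/(\tau\xi_u))$, where $v$ is the action's mean score at $y$. At the second step, the denominator is $\gamma\tau\xi_*$.

**Behavior policy.** Put $\theta=\varepsilon/200$. At tracking and digit states, $\beta$ chooses with probability $1-\theta$ a fixed score that is maximal at $y=0$, and otherwise chooses uniformly. At the start state it is uniform. All these probabilities are at least $1/C_1$ for an absolute constant $C_1$. We require $\tau\log C_1\le\varepsilon$.

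At the steering state, $\beta$ chooses $r$ uniformly. At state $r$, each decoy is $\exp(31/(\gamma\tau\xi_*))$ times as likely as the plain score.

Since $\xi_*\ge1/2$, the instance is $C_0$-covered for a constant depending only on $\gamma$. It has $O(L)$ states and a bounded number of actions per state.

### D.5 The Run Follows the Walk

**Lemma D.3.** *For a sufficiently small absolute constant $\tau$, the run from $\beta$ satisfies $q(\pi_k)=z(y^k)$ for all $k$.*

*Proof.* By an *increment* we mean the change of a function when one coordinate rises by one.

Under $\beta$, the start state contributes $-11L$ to every increment of $W$. The other states contribute at most $11L$, and the quadratic term contributes a negative amount. Hence $q(\beta)=z(0)$.

Suppose that $q(\pi_k)=z(y)$ with $y=y^k$. We estimate the increments of $W$ for $\pi_{k+1}$ on the edges at $y^{k+1}$. In each coordinate, these edges are within distance four of $y$.

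By (3), the mean score at a state $u\ne*$ falls short of the best score at $y$ by at most $\tau\xi_u\log C_1$. These mean gaps sum to at most $\varepsilon$.

*Tracking and start states.* The best scores at $y$, together with the quadratic term of (6), add up to

$$-\tfrac34\|y'\|_2^2+\tfrac32\sum_i\sum_{m=1}^{y_i}\big(y_i'-m+\tfrac12\big)=-\tfrac34\|y'-y\|_2^2.\tag{12}$$

At each of these states, the increments of the inferior score differ from those of the best score by at most twice its gap. The total error in any increment is therefore at most $2\varepsilon$.

*Digit states.* By Lemma D.2, these contribute at most $2N\varepsilon+4N\varepsilon=0.06$ in absolute value to the relevant increments.

*Steering state.* At state $r$, the odds of decoy $\sigma$ against the plain score are

$$\exp\Big(-\frac{H_\sigma(y)-1/2}{10\gamma\tau\xi_*}\Big).$$

Let $r^*=y^{k+1}\bmod9$. In this paragraph, $o(1)$ refers to $\tau\to0$ and is uniform in $n$, $k$ and $\gamma$. By (10), every decoy at $r^*$ has $H_\sigma(y)\ge1$. So the plain score is chosen there with probability $1-o(1)$, and the mean score is at least $-30-o(1)$. Every other state $r$ has a decoy with $H_\sigma(y)=0$. Its plain score has probability $o(1)$, so its mean score is at most $-30.95+o(1)$.

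The first action is therefore $r^*$ with probability $1-o(1)$. All steering scores are bounded. We can thus fix $\tau$ so that every increment of $\bar f_*$ is within $0.1$ of the corresponding increment of $e_{r^*}$.

*Combining the estimates.* On the relevant edges, the increments of $W$ are within $2\varepsilon+0.06+0.1<1/4$ of those of

$$W^\circ(y')=-\tfrac34\|y'-y\|_2^2+e_{r^*}(y').$$

Moving from $y^{k+1}$ to a grid neighbor lowers $e_{r^*}$ by $4$. Since $\|y^{k+1}-y\|_\infty\le3$, it raises the quadratic term by at most $\frac34(9-4)=\frac{15}4$. Hence $W^\circ$ drops by at least $1/4$, and $W$ drops strictly. It follows that $q(\pi_{k+1})=z(y^{k+1})$. ∎

### D.6 The Loss

Let $\pi$ be any policy, and write $q(\pi)=z(y)$. Then $J(\pi)=J_0+\omega W(y)$. By (12), the tracking scores and the quadratic term together are at most zero at $y$. All other scores are nonpositive. Using (11), we obtain

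$$\max_\pi J(\pi)\le J_0,\qquad J(\pi)\le J_0-\omega\varepsilon(N^n-1)\quad\text{if }q(\pi)=z(y^{\rm end}).\tag{13}$$

For $\pi_1$, evaluate (6) at $0$. Every state $u\ne*$ has best score zero there, and the mean gaps sum to at most $\varepsilon$. The steering state contributes at least $-62$. Therefore

$$J(\pi_1)\ge J_0-63\omega\ge\max_\pi J(\pi)-O(\lambda).$$

Every iterate with quantile vector $z(y^{\rm end})$ is thus worse than $\pi_1$ by at least

$$\omega(\varepsilon N^n-64)=\Omega(N^n/L^2).$$

By (9), this is $\Omega(1/L)$ for $d=1$, $\Omega(1/n^2)$ for $d=2$, and $\Omega(1)$ for $d=3$. In each case it is $\Omega(r_d(\lambda))$.

With the stopping sequence, the run equals $\pi_\infty=\pi_{z(y^{\rm end})}$ from time $T+1$ on, and this policy has quantile vector $z(y^{\rm end})$. With the periodic sequence, every period contains both $\pi_1$ and an iterate with that quantile vector.

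It remains to compare $\pi_\infty$ with $\beta$ when $d=3$. Since $|f(0)|\le L\|f\|$, the size bounds give

$$J(\beta)\ge J_0-\omega(11\theta L^2+11L+62).$$

By (9), $L^2\le9N^n$, so $11\theta L^2\le\varepsilon N^n/2$. Together with (13),

$$J(\beta)-J(\pi_\infty)\ge\omega\big(\varepsilon N^n/2-11L-63\big)=\Omega(1).\qquad∎$$

## Appendix E: Proof of Proposition 4.5

For any vector $v$, the distribution proportional to $\beta e^{v/\lambda}$ maximizes $p\mapsto\mathbb E_p[v]-\lambda\,\mathrm{KL}(p\|\beta)$. By backward induction, the modified update therefore maximizes $J(\pi,q)-\lambda D(\pi)$. With $q=q(\pi_k)$,

$$J(\pi_{k+1})-\lambda D(\pi_{k+1})\ge J(\pi_{k+1},q)-\lambda D(\pi_{k+1})\ge J(\pi_k)-\lambda D(\pi_k).$$

The quantity $D(\pi)$ is a discounted sum of expected KL divergences, so it is nonnegative. Coverage gives $D(\pi)\le\log C$, and $D(\beta)=0$. The remaining claims follow. ∎
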